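# Complexity of Polyadic Boolean Modal Logics: Equality and a Trichotomy for Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of satisfiability for polyadic modal logic with permutations and an arbitrary finite set of Boolean connectives on accessibility relations, with or without equality. First, we prove that the full Boolean logic with equality is ExpTime-complete over every fixed finite nonempty vocabulary. Secondly, we prove that the logic with permutations, negation and equality is ExpTime-complete with no bound on the number of relations or on their arities. These results settle the problems left open by Jaakkola (CSL 2023). Finally, we classify every finite set of connectives as PSpace-, ExpTime- or NExpTime-complete in three settings: a fixed finite vocabulary, all relations of bounded arity, and all relations.

## 1 Introduction

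A logic of binary relations may or may not become harder when relations of higher arity are admitted. The uniform one-dimensional fragment with equality has the same NExpTime-complete satisfiability problem as two-variable logic [3, 9]. Its guarded version is also NExpTime-complete [8], although guarded two-variable logic is in ExpTime. Iso-Tuisku and Kuusisto [5] proposed studying this question for modal and description logics by varying the operators allowed on accessibility relations.

We consider Boolean operators. Lutz and Sattler [11] showed that modal logic with complements of binary relations is ExpTime-complete, and that adding intersection makes it NExpTime-complete. Lutz, Sattler and Wolter [12] obtained ExpTime-completeness for boundedly many binary relations, even with converse and equality.

The closest earlier work is that of Jaakkola [6]. He proved ExpTime-completeness of the polyadic logic $\mathrm{PML}(\neg)$. He proved the same for $\mathrm{PML}(p,s,\neg,\cap)$, where $p$ and $s$ generate all permutations, when the number and the arities of the relations are bounded. He left open the complexity of $\mathrm{PML}(p,s,\neg)$, of $\mathrm{PML}(p,s)$ with the global diamond $\langle\mathrm E\rangle$, and of the logic with equality $\mathrm{PML}(I,p,s,\neg,\cap)$ over finite vocabularies.

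We show that all three problems are ExpTime-complete, as part of a complete classification. Besides the equality operator $I$, we allow an operator $D$ that identifies two coordinates.

Let $B$ be a finite set of Boolean functions, each with at least one argument. We call $B$ *safe* if $f(0,\dots,0)=0$ for all $f\in B$. We call it *monotone* or *affine* if all its members are. It is *unary* if each member depends on at most one argument. It is *conjunctive* (*disjunctive*) if each member is constant or a conjunction (disjunction) of some of its arguments. It is *simple* if it is unary, conjunctive or disjunctive.

**Theorem 1.** *Let $\{p,s\}\subseteq\mathcal O\subseteq\{p,s,I,D\}$ and fix $m\ge2$. The satisfiability problem of $\mathrm{PML}(\mathcal O,B)$ is complete for the class in the following table.*

| | $B$ | Examples | Fixed finite nonempty vocabulary | All relations of arity $\le m$ | All relations |
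|---|---|---|---|---|---|
| 1 | safe; monotone or affine | $\{\cap,\cup\}$, $\{\oplus\}$ | PSpace | PSpace | PSpace |
| 2 | safe; neither monotone nor affine | $\{\setminus\}$ | PSpace | PSpace | NExpTime |
| 3 | unsafe; simple | $\{\neg\}$ | ExpTime | ExpTime | ExpTime |
| 4 | unsafe; monotone, not simple | $\{\cap,\cup,\top\}$ | ExpTime | ExpTime | NExpTime if $I\in\mathcal O$, otherwise ExpTime |
| 5 | unsafe; neither monotone nor simple | $\{\neg,\cap\}$, $\{\neg,\oplus\}$ | ExpTime | NExpTime | NExpTime |

*Adding $\langle\mathrm E\rangle$ changes every PSpace entry to ExpTime and leaves the other entries unchanged.*

Both satisfiability theorems of [6] are covered by rows 3 and 5. We also show that $\mathrm{PML}(p,s,\neg,\cap)$ is NExpTime-hard for formulas with just one relation symbol, of unbounded arity. So the arity bound, which is stated in the published version of [6] but not in its preprint, cannot be dropped unless ExpTime = NExpTime.

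All our ExpTime bounds come from one algorithm. It combines type elimination [16] with the *kings* of [3, 9], which are elements that cannot safely be duplicated. In those constructions there may be exponentially many kings. We show that polynomially many suffice when all local inconsistencies are detected by a family of forbidden patterns of polynomial size. Listing polynomially many inconsistencies is also the idea behind the reductions in [6, 12].

Post's lattice has been used before to classify connectives on modal *formulas* [4, 13]. Our PSpace algorithm is the usual recursion on modal depth. Related PSpace bounds are known for safe combinations of binary roles [20] and for permutations [5].

Section 2 contains the definitions and Section 3 the general algorithm. Sections 4 and 5 apply it. Section 6 proves the PSpace upper bounds, and Section 7 proves the lower bounds.

## 2 Preliminaries

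Relation symbols have arity at least two. Restrictions on the vocabulary never concern propositional symbols.

We identify a *term* of arity $k+1$ with a quantifier-free formula in the variables $x_0,\dots,x_k$. A symbol $R$ of that arity is the term $R(x_0,\dots,x_k)$. From a term $T$ of arity $k+1$ the operators produce
$$pT=T(x_1,\dots,x_k,x_0),\qquad sT=T(x_0,\dots,x_{k-2},x_k,x_{k-1}),$$
$$IT=T\wedge(x_{k-1}=x_k),\qquad DT=T(x_0,\dots,x_{k-1},x_{k-1}).$$
Here $DT$ has arity $k$ and requires $k\ge2$. If $f\in B$ and $T_1,\dots,T_r$ have the same arity, then $f(T_1,\dots,T_r)$ is a term. Every permutation of the variables is given by a word of polynomial length in $p$ and $s$.

In [7] the letter $I$ denotes our $D$, and equality is a binary constant. That constant is $I\neg(T\cap\neg T)$ for any binary term $T$, so our result on the full Boolean logic covers both conventions.

Formulas of $\mathrm{PML}(\mathcal O,B)$ are built from propositional symbols using $\neg$, $\wedge$ and *diamonds* $\langle T\rangle(\psi_1,\dots,\psi_k)$, where $T$ is a term of arity $k+1$ over $\mathcal O\cup B$. Such a diamond holds at $a_0$ if there are $a_1,\dots,a_k$ such that $T(a_0,\dots,a_k)$ is true and each $\psi_i$ holds at $a_i$. We treat $\langle\mathrm E\rangle\psi$ as a diamond whose binary term is the constant *true*, and write $\langle\mathrm A\rangle$ for $\neg\langle\mathrm E\rangle\neg$.

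Until Section 7, $\varphi$ is the input formula and $n$ is its size. We only consider symbols occurring in $\varphi$. All arities are at most $n$. The diamond subformulas of $\varphi$ have in total at most $n$ arguments and at most $n$ relational atoms.

A *type* is a subset of $\mathrm{Subf}(\varphi)$ that respects $\neg$ and $\wedge$. A *typed set* is a set whose elements $a$ carry types $\mathrm{tp}(a)$. A Kripke model is a typed set, each world carrying the set of subformulas true at it.

The *support* of a tuple is the set of its entries. A *fact* is an expression $R(\bar a)$, and a *literal* is a fact or its negation; both have the support of $\bar a$. A *table* on a finite nonempty set $S$ is a set of facts with support exactly $S$. Every relational atom of a term contains all variables of the term. Hence the truth of $T(\bar a)$ is determined by the table on the support of $\bar a$.

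Let $\delta=\langle T\rangle(\psi_1,\dots,\psi_k)\in\mathrm{Subf}(\varphi)$, and let $\bar a=(a_0,\dots,a_k)$ satisfy $\psi_i\in\mathrm{tp}(a_i)$ for $1\le i\le k$.

- The tuple $\bar a$ is a *witness* for $\delta$ at $a_0$ if $T(\bar a)$ is true.
- The tuple $\bar a$ *triggers* $\delta$ if $\delta\notin\mathrm{tp}(a_0)$.

A table on a typed set $S$ is *legal* if $T(\bar a)$ is false whenever $\bar a$ has support $S$ and triggers a diamond with term $T$. The set $S$ is *blocked* if it has no legal table. Sets with more than $n$ elements are never blocked.

**Lemma 2.** *All tables of a Kripke model are legal. Conversely, let $W$ be a nonempty typed set with a legal table on each finite nonempty subset. Suppose that for each $a\in W$, every diamond in $\mathrm{tp}(a)$ has a witness at $a$. Then the tables and types define a Kripke model in which each $a$ has type $\mathrm{tp}(a)$.*

*Proof.* The first claim restates the semantics. For the second, read the valuation from the types and use induction on subformulas. A diamond in $\mathrm{tp}(a)$ holds at $a$ because it has a witness. If a diamond outside $\mathrm{tp}(a)$ held at $a$, its witness would trigger it, contradicting legality. ∎

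The *local problem* has as input $\varphi$, a typed set $S$ with $|S|\le n$, and a list $\Lambda$ of literals with support $S$. It asks whether some legal table on $S$ satisfies $\Lambda$.

**Lemma 3.** *The local problem is in PSpace if the arities are bounded by a constant, or if $B$ is monotone, or if $B$ is affine.*

*Proof.* Triggering tuples can be enumerated in polynomial space. For bounded arities, tables have polynomial size and we try all of them.

If $B$ is monotone, every subset of a legal table is legal. It therefore suffices to test the table consisting of the positive literals of $\Lambda$.

If $B$ is affine, then, once the equalities have been evaluated, each $T(\bar a)$ is an affine function of the facts. So the problem asks whether an exponentially large linear system over $\mathbb F_2$ is solvable. Each coefficient is computable in polynomial time, by evaluating a term on the empty table and on a one-fact table. Matrix rank is in $\mathrm{NC}^2$ [14], so solvability is decidable in space polylogarithmic in the size of the system. Recomputing coefficients on demand gives polynomial space. ∎

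We end with two known results. The clones of Boolean functions containing both constants are the following seven [15]: projections and constants, unary, conjunctive, disjunctive, monotone, affine, and all functions. This gives the first result.

**Proposition 4.** *Together with the constants $0$ and $1$, the set $B$ generates*

1. *$\oplus$, if $B$ is neither monotone nor unary;*
2. *$\wedge$ and $\vee$, if $B$ is monotone and not simple;*
3. *all Boolean functions, if $B$ is neither monotone nor affine.*

**Proposition 5.** *Satisfiability of $\mathrm{PML}(\mathcal O,B)+\langle\mathrm E\rangle$ is in NExpTime.*

*Proof.* By formula balancing [18], terms can be rewritten over $\neg,\wedge$ in polynomial time. The standard translation then lies in the uniform one-dimensional fragment with equality, whose satisfiability problem is in NExpTime [9, Theorem 3.5]. ∎

## 3 Satisfiability problem of formulas with small bases

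A *label* is a set of conditions $+\psi$ and $-\psi$ with $\psi\in\mathrm{Subf}(\varphi)$. A type satisfies $+\psi$ if it contains $\psi$, and satisfies $-\psi$ otherwise. A *pattern* is a finite graph, possibly with loops, whose vertices carry labels. A *match* of a pattern in a typed set maps every vertex to an element whose type satisfies its label, and maps adjacent vertices to distinct elements.

A set of patterns is a *basis* for $\varphi$ if the following hold.

- **(B1)** None of the patterns has a match in any Kripke model.
- **(B2)** In every blocked typed set, one of the patterns has a match.

The *size* of a basis is its total number of vertices. This section proves the following result.

**Theorem 6.** *Consider a class of formulas whose local problem is in PSpace and whose members have bases of polynomially bounded size. Its satisfiability problem is in ExpTime.*

The algorithm does not compute a basis. It only uses a polynomial bound $N\ge1$ on the size of one.

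Let $K$ be a finite typed set and $\mathcal G$ a set of types. A *star over $(K,\mathcal G)$* is a triple $(X,Y,\Lambda)$. Here $X$ is a typed set extending $K$ by elements with types in $\mathcal G$, the finite set $Y\subseteq X$ consists of the *served* elements, and $\Lambda$ is a set of literals over $X$. We require $|X\setminus K|\le(n+1)|Y|$ and $|\Lambda|\le n|Y|$, together with three conditions.

- **(S1)** For every $a\in Y$ and every $\langle T\rangle(\psi_1,\dots,\psi_k)\in\mathrm{tp}(a)$, there is a tuple $\bar a$ in $X$ with $a_0=a$ and $\psi_i\in\mathrm{tp}(a_i)$ for all $i$, such that $\Lambda$ decides all facts in $T(\bar a)$ and makes $T(\bar a)$ true.
- **(S2)** For every support $S$ of a literal in $\Lambda$, some legal table on $S$ satisfies all literals of $\Lambda$ with support $S$.
- **(S3)** Every support of a literal in $\Lambda$ meets $Y\setminus K$ or is contained in $Y$.

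A *$t$-star* serves a single element, which lies outside $K$ and has type $t$. A *root star* satisfies $K\subseteq Y$ and $|Y|\le(n+1)|K|$.

The algorithm tries every typed set $K$ with at most $N^2$ elements in which some type contains $\varphi$, and every set $\mathcal L$ of at most $N$ labels. For each choice it does the following.

1. Let $\mathcal G_0$ be the set of types satisfying no label in $\mathcal L$.
2. Discard the choice if some typed set of size at most $n$, made of a subset of $K$ and new elements with types in $\mathcal G_0$, is blocked.
3. Starting with $\mathcal G=\mathcal G_0$, repeatedly delete any type $t$ that has no $t$-star over $(K,\mathcal G)$.
4. Accept if there is a root star over $(K,\mathcal G)$.

The choices $(K,\mathcal L)$, the sets in step 2 and the stars all have descriptions of length polynomial in $n$ and $N$. There are at most $2^n$ deletions. Step 2 and (S2) use the local problem. The algorithm therefore runs in exponential time.

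**Lemma 7.** *If $\varphi$ is satisfiable, the algorithm accepts.*

*Proof.* Let $\mathfrak M,w\Vdash\varphi$, and fix a basis of size at most $N$. Call a label of the basis *small* if fewer than $N$ worlds satisfy it. Let $\mathcal L$ be the set of small labels. Let $K$ consist of $w$ and all worlds satisfying a small label. Then $|K|\le1+N(N-1)\le N^2$.

Suppose step 2 finds a blocked set. By (B2), a pattern of the basis has a match in it. Every vertex with a small label is mapped into $K$, since no type in $\mathcal G_0$ satisfies that label. Keep the images of these vertices. Map the other vertices, one at a time, to worlds of $\mathfrak M$ that satisfy their labels and have not been used yet. This is possible because each such vertex has at least $N$ candidates and the pattern has at most $N$ vertices. We obtain a match in $\mathfrak M$, contradicting (B1).

For each world and each diamond true at it, fix a witness. For a finite set $Y$ of worlds, let $X_Y$ consist of $K$, $Y$ and the entries of the witnesses fixed for members of $Y$. Let $\Lambda_Y$ record the truth values in $\mathfrak M$ of the facts occurring in the corresponding instances $T(\bar a)$. Then $(X_Y,Y,\Lambda_Y)$ satisfies the size bounds and (S1). It satisfies (S2) by Lemma 2.

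Let $\mathcal G_1\subseteq\mathcal G_0$ be the set of types realized outside $K$. If $a\notin K$ and $Y=\{a\}$, then every support in $\Lambda_Y$ contains $a$. So we have a $\mathrm{tp}(a)$-star over $(K,\mathcal G_1)$. Hence step 3 never deletes a member of $\mathcal G_1$.

Finally, take $Y=X_K$. The witnesses fixed for members of $K$ lie inside $Y$. A witness fixed for $a\in Y\setminus K$ contains $a$. So (S3) holds, and $(X_Y,Y,\Lambda_Y)$ is a root star. ∎

**Lemma 8.** *If the algorithm accepts, $\varphi$ is satisfiable.*

*Proof.* Start with the root star. Every unserved element $b$ lies outside $K$ and has a type in $\mathcal G$. To serve it, attach a copy of a $\mathrm{tp}(b)$-star. The copy shares $K$ with the existing set, its served element is $b$, and its other elements are new. Process unserved elements in the order of their creation. In the limit we obtain a typed set $W$ all of whose elements are served.

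We claim that no set is the support of literals from two different stars. Suppose $S$ is a support both in the star attached at $b$ and in an earlier star $(X',Y',\Lambda')$. By (S3), $b\in S$. As $S\subseteq X'$, it contains none of the elements created when $b$ was served. Thus $S\setminus K=\{b\}$. Either alternative of (S3) for the earlier star now gives $b\in Y'$, although $b$ was unserved. This proves the claim.

Give each support the table provided by (S2) for its unique star. Every other finite nonempty subset of $W$ has a legal table, either by step 2 or because it has more than $n$ elements. All witnesses exist by (S1). Lemma 2 gives a model, and $\varphi$ holds at an element of $K$. ∎

This proves Theorem 6.

## 4 Satisfiability problem over finite vocabularies

**Theorem 9.** *For every $B$ and every fixed finite nonempty vocabulary, satisfiability of $\mathrm{PML}(p,s,I,D,B)+\langle\mathrm E\rangle$ is in ExpTime.*

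*Proof.* Let $m$ be the largest arity and $h$ the largest number of tables on a set. Both are constants. By Lemma 3 and Theorem 6, it suffices to find a basis of polynomial size.

For $j\le m$, consider pairs $(\delta,\bar a)$ in which $\delta=\langle T\rangle(\psi_1,\dots,\psi_k)$ is a subformula and $\bar a$ is a $(k+1)$-tuple with support $\{1,\dots,j\}$. Call a set of at most $h$ such pairs a *conflict* if every table on $\{1,\dots,j\}$ makes $T(\bar a)$ true for one of them.

The pattern of a conflict is the complete loopless graph on $\{1,\dots,j\}$. For each pair in the conflict, we put $-\delta$ into the label of $a_0$ and $+\psi_i$ into the label of $a_i$. These patterns have total size at most $m^2(nm^m+1)^h$.

A match of such a pattern is injective. It sends the tuples of the conflict to triggering tuples, so its image is blocked. Lemma 2 then gives (B1).

Conversely, a blocked set has at most $m$ elements. For each of its at most $h$ tables, choose a diamond and a triggering tuple showing that the table is illegal. After numbering the elements, these choices form a conflict whose pattern has a match in the set. This gives (B2). ∎

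## 5 Satisfiability problem of $\mathrm{PML}(I,p,s,\neg)$ and related logics

**Theorem 10.** *With no bound on the number of relation symbols, satisfiability of $\mathrm{PML}(\mathcal O,B)+\langle\mathrm E\rangle$ is in ExpTime in each of the following cases.*

1. *$B$ is simple.*
2. *$B$ is safe, and is monotone or affine.*
3. *$B$ is monotone and $I\notin\mathcal O$.*
4. *The arities are bounded by a constant, and $B$ is safe or monotone.*

Here we cannot list all conflicts, so we use patterns that describe only the most general ones.

A *cube* is a conjunction of equalities, inequalities and at most one relational atom or negated relational atom. Let $T^\varnothing$ be the result of replacing all relational atoms of $T$ by *false*.

**Lemma 11.** *Suppose that the term $T$ of each diamond in $\varphi$ has a list $c(T)$ of at most $\ell$ cubes in its variables, each of which implies $T$. Suppose also that one of the following holds.*

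- *(a) Every $T$ is equivalent to $\bigvee c(T)$.*
- *(b) The cubes have no relational atoms, and every $T^\varnothing$ is equivalent to $\bigvee c(T)$.*

*Then $\varphi$ has a basis of size at most $3n^3\ell^2$.*

*Proof.* For $\delta=\langle T\rangle(\psi_1,\dots,\psi_k)$ and $c\in c(T)$, define a pattern $P(\delta,c)$ as follows. Start with vertices $x_0,\dots,x_k$, labelled $-\delta,+\psi_1,\dots,+\psi_k$ respectively. Add an edge for each inequality of $c$. Then merge vertices according to the equalities of $c$. Merging unites labels and retains edges. The matches of $P(\delta,c)$ correspond exactly to the tuples that trigger $\delta$ and satisfy the equalities and inequalities of $c$.

The basis has two kinds of patterns.

- It contains $P(\delta,c)$ whenever $c$ has no relational atom.
- Suppose $c$ contains $R(y_1,\dots,y_r)$ as a conjunct and $c'$ contains $\neg R(z_1,\dots,z_r)$. Then the basis contains the pattern obtained from disjoint copies of $P(\delta,c)$ and $P(\delta',c')$ by merging $y_i$ with $z_i$ for all $i$.

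There are at most $n\ell$ pairs $(\delta,c)$, and each $P(\delta,c)$ has at most $n$ vertices. This gives the size bound.

In a Kripke model, a match of the first kind gives a triggering tuple that satisfies a cube. So does a match of the second kind, because its two literals concern the same fact and one of them is true. Cubes imply their terms, so either match contradicts Lemma 2. This proves (B1).

For (B2), suppose no pattern has a match in a finite nonempty typed set $S$. Consider the triples $(\delta,c,\bar a)$ in which $c$ is a cube of the term of $\delta$, and $\bar a$ has support $S$, triggers $\delta$, and satisfies the equalities and inequalities of $c$. As patterns of the first kind have no match, each such $c(\bar a)$ contains a relational literal. As patterns of the second kind have no match, no two of these literals are complementary. We can therefore make all of them false, and make all remaining facts false.

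With this assignment, every cube is false at every tuple with support $S$ that triggers its diamond. In case (a), the resulting table on $S$ is therefore legal. In case (b), the table is empty, so $T(\bar a)$ has the value of $T^\varnothing(\bar a)$ and the table is again legal. Hence $S$ is not blocked. ∎

*Proof of Theorem 10.* Lemma 3 applies in all four cases, since unary sets are affine, while conjunctive and disjunctive sets are monotone. By Theorem 6, it remains to apply Lemma 11 with polynomial $\ell$. The term of $\langle\mathrm E\rangle$ always receives one cube, the empty conjunction.

If $B$ is unary, we show by induction that both $T$ and $\neg T$ are equivalent to disjunctions of at most $|T|$ cubes. This is clear for relation symbols. The operators $p,s,D$ only substitute variables. A connective yields a constant, one of its arguments, or the negation of one. For $IT$, add the equality $x_{k-1}=x_k$ to every cube of $T$. For $\neg IT$, add the cube $x_{k-1}\ne x_k$ to the list of $\neg T$. So (a) holds.

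If $B$ is disjunctive, the same induction works for $T$ alone, with lists concatenated at disjunctions. Again (a) holds.

In the remaining cases $B$ is safe or monotone, so $T^\varnothing$ implies $T$. We obtain (b) from the following descriptions of $T^\varnothing$ for terms over $\mathcal O\cup B$.

- If $B$ is safe, it is false.
- If $B$ is conjunctive, it is false or a possibly empty conjunction of equalities.
- If $I\notin\mathcal O$, it is constant.
- If the arities are at most $m$, it is a disjunction of at most $m^m$ cubes, each describing a partition of the variables. ∎

## 6 Satisfiability problem for safe connectives

**Theorem 12.** *Let $B$ be safe. Suppose that $B$ is monotone or affine, or that the arities are bounded by a constant. Then satisfiability of $\mathrm{PML}(\mathcal O,B)$, without $\langle\mathrm E\rangle$, is in PSpace.*

*Proof.* A *$d$-type* is defined like a type, using only subformulas of modal depth at most $d$. An element of *level* $d$ carries a $d$-type. In the definition of triggering we now also require that the depth of $\delta$ is at most the level of $a_0$. The proof of Lemma 3 is unaffected.

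Every $0$-type is *viable*. For $d>0$, a $d$-type $t$ is viable if the following holds for an element $a$ of level $d$ and type $t$. There is a legal table on $\{a\}$, and every diamond $\delta\in t$ has a witness at $a$ of one of two kinds:

- a witness with support $\{a\}$, in that table; or
- a witness with a larger support $S_\delta$, in some legal table on $S_\delta$, where the other elements of $S_\delta$ have level $d-1$ and viable types.

Every $d$-type realized in a model is viable. This follows by induction on $d$, using the witnesses and tables of the model and truncating the types.

Conversely, start with an element of viable type. Recursively attach the sets $S_\delta$ and the tables from the definition, using new elements each time. Give all remaining sets the empty table. Elements of a set with a nonempty table then have levels differing by at most one.

We show by induction on subformulas that an element $a$ of level $d$ satisfies a subformula of depth at most $d$ exactly when it belongs to $\mathrm{tp}(a)$. The Boolean cases are immediate, and diamonds in $\mathrm{tp}(a)$ have witnesses.

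Suppose $\delta=\langle T\rangle(\psi_1,\dots,\psi_k)$ has depth at most $d$ and holds at $a$ by a tuple $\bar a$. Since $B$ is safe, the table on the support of $\bar a$ is nonempty. It is thus one of the chosen legal tables, and all $a_i$ have level at least $d-1$. By induction, $\psi_i\in\mathrm{tp}(a_i)$ for all $i$. Legality now forces $\delta\in\mathrm{tp}(a)$.

Hence $\varphi$ is satisfiable if and only if it belongs to a viable $d$-type, where $d$ is its depth. To test viability, enumerate the typed sets $S_\delta$, the witness tuples and the truth values of the facts in their terms. Then call the local problem and recurse on the new types. Each of the at most $n$ recursion levels uses polynomial space. ∎

## 7 Lower bounds

**Lemma 13.** *Over every nonempty vocabulary, satisfiability of $\mathrm{PML}(\mathcal O,B)$ is PSpace-hard. It is ExpTime-hard if $B$ is unsafe or $\langle\mathrm E\rangle$ is added.*

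*Proof.* Basic modal satisfiability is PSpace-hard [10]. Satisfiability of $\psi\wedge\langle\mathrm A\rangle\chi$, for basic modal formulas $\psi$ and $\chi$, is ExpTime-hard [2, 17]. Replacing each $\Diamond\theta$ by $\langle R\rangle(\theta,\top,\dots,\top)$ preserves satisfiability in both directions.

If $f(0,\dots,0)=1$, then every tuple satisfies $R$ or $f(R,\dots,R)$. So $\langle\mathrm A\rangle\chi$ is equivalent to
$$\neg\langle R\rangle(\neg\chi,\top,\dots,\top)\wedge\neg\langle f(R,\dots,R)\rangle(\neg\chi,\top,\dots,\top).\qquad∎$$

For unsafe $B$ we may therefore use one outermost $\langle\mathrm A\rangle$.

The remaining reductions use tilings. A tiling system consists of a finite set $\Delta$ of tiles with horizontal and vertical compatibility relations. We use the following consequence of [1, Theorem 6.1.2]; see also [19]. There are a fixed tiling system and a polynomial-time map from the instances of a NExpTime-complete problem to nonempty words $w=w_0\dots w_{n-1}$ over $\Delta$ with this property. For every $L\ge2^{n+1}$, the instance is positive if and only if the torus $\mathbb Z_L^2$ has a tiling with $w_i$ at $(i,0)$ for all $i<n$. From now on $n=|w|$, and tilings are required to satisfy this initial condition.

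For the next two lemmas, let $L=2^{n+1}$ and $\ell=2(n+1)$. Propositional symbols $A_1,\dots,A_\ell$ encode the *address* of a world in $\mathbb Z_L^2$. Symbols $C_d$, for $d\in\Delta$, encode its tile. Using binary counters, write a basic modal formula $\gamma_w$ of polynomial size over two binary relations $H,V$ that says:

- exactly one $C_d$ holds, and it is $C_{w_i}$ if the address is $(i,0)$ with $i<n$;
- there are an $H$-successor and a $V$-successor;
- if the address is $(i,j)$, then all $H$-successors have address $(i+1,j)$ and a horizontally compatible tile, and all $V$-successors have address $(i,j+1)$ and a vertically compatible tile.

A tiling gives a model of $\langle\mathrm A\rangle\gamma_w$ with one world per address. Conversely, every model of $\langle\mathrm A\rangle\gamma_w$ realizes all addresses. It gives a tiling if it is *coherent*, meaning that worlds with the same address have the same tile. This style of reduction follows [11]. Our task is to enforce coherence with weak connectives.

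**Lemma 14.** *If $B$ is unsafe and neither monotone nor unary, then satisfiability of $\mathrm{PML}(\mathcal O,B)$ is NExpTime-hard already with binary relations.*

*Proof.* We force a binary symbol $Z$ to be empty. Then $Z$ and $f(Z,\dots,Z)$, where $f(0,\dots,0)=1$, serve as the constants $0$ and $1$. By Proposition 4 we can express
$$T_0=1\oplus R_1,\qquad T_i=R_i\oplus R_{i+1}\quad(1\le i<\ell),\qquad T_\ell=R_\ell .$$
Consider $\langle\mathrm A\rangle(\gamma_w\wedge\neg\langle Z\rangle\top\wedge\eta)$, where
$$\eta=\bigwedge_{d\in\Delta}(C_d\to\neg\langle T_0\rangle\neg C_d)\wedge\bigwedge_{i=1}^{\ell}\Big((A_i\to\neg\langle T_i\rangle A_i)\wedge(\neg A_i\to\neg\langle T_i\rangle\neg A_i)\Big).$$

The sum of all the $T_i$ modulo $2$ is $1$, so every pair of worlds satisfies one of them. By $\eta$, a pair with equal addresses satisfies no $T_i$ with $i\ge1$. It therefore satisfies $T_0$ and has equal tiles. So every model is coherent.

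Conversely, take the model given by a tiling, and let $Z$ be empty. For a pair $(a,b)$, let $i=0$ if $a=b$, and otherwise let $i$ be a bit on which their addresses differ. Put $(a,b)$ into $R_j$ exactly when $j\le i$. Then $T_i$ is the only one of the terms that is true of this pair, so $\eta$ holds everywhere. ∎

**Lemma 15.** *If $B$ is unsafe, monotone and not simple, then satisfiability of $\mathrm{PML}(p,s,I,B)$ with unbounded arities is NExpTime-hard.*

*Proof.* Force a symbol $Z$ of arity $4\ell+2$ to be empty, which again provides both constants. Name the variables $x,y$, followed by $u_i,v_i,u_i',v_i'$ for $i=1,\dots,\ell$. Applying $I$ to the constant $1$ and permuting expresses equality between any two variables. By Proposition 4 we can express
$$T=\bigwedge_{i=1}^{\ell}\big((u_i=x\wedge v_i=y)\vee(u_i'=x\wedge v_i'=y)\big).$$
Written with a balanced conjunction, this formula has logarithmic depth, so the resulting term has polynomial size. Let
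$$\delta_d=\langle T\rangle(\neg C_d,\ A_1,A_1,\neg A_1,\neg A_1,\ \dots,\ A_\ell,A_\ell,\neg A_\ell,\neg A_\ell).$$

In a model of $\langle\mathrm A\rangle\gamma_w$ with $Z$ empty, $\delta_d$ holds at $a$ exactly when some world with the address of $a$ satisfies $\neg C_d$. Indeed, the $i$th conjunct of $T$ forces $x$ and $y$ to agree on $A_i$. If they do agree, we satisfy the appropriate disjunct and choose any suitable worlds for the other two variables. Such worlds exist because all addresses are realized.

Thus $\langle\mathrm A\rangle\big(\gamma_w\wedge\neg\langle Z\rangle(\top,\dots,\top)\wedge\bigwedge_d(C_d\to\neg\delta_d)\big)$ is satisfiable exactly when a tiling exists. ∎

The last reduction places the whole torus on the permutations of one tuple. Kieroński [8] also uses permutations of long tuples, in his lower bound for the uniform one-dimensional guarded fragment.

**Lemma 16.** *If $B$ is safe and neither monotone nor affine, then satisfiability of $\mathrm{PML}(p,s,B)$ is NExpTime-hard. This holds already for formulas of modal depth one that contain a single relation symbol, of unbounded arity.*

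*Proof.* Let $L\ge2^{n+1}$ be the product of the first $n+1$ primes. Their sum $g$ is polynomial in $n$. Let $\pi$ be a permutation of $g$ positions whose cycle lengths are these primes. Then $\pi$ has order $L$.

Put $r=|\Delta|+2$ and $k=2g+r$. Let $R$ have arity $k+1$. Name the variables $x_0,\bar y,\bar z,\bar u$, where $|\bar y|=|\bar z|=g$ and $|\bar u|=r$. As $\bar u'$ ranges over the cyclic shifts of $\bar u$, we obtain $r$ atoms $R(x_0,\bar y,\bar z,\bar u')$. Abbreviate them by $Z(\bar y,\bar z)$, $U(\bar y,\bar z)$ and $Q_d(\bar y,\bar z)$ for $d\in\Delta$.

Let $\mathrm{Loc}$ be the Boolean combination of a constant number of atoms saying that

- $U(\pi\bar y,\bar z)$ and $U(\bar y,\pi\bar z)$ hold;
- exactly one $Q_d(\bar y,\bar z)$ holds;
- $Q_d(\bar y,\bar z)\wedge Q_{d'}(\pi\bar y,\bar z)$ holds only for horizontally compatible $(d,d')$;
- $Q_d(\bar y,\bar z)\wedge Q_{d'}(\bar y,\pi\bar z)$ holds only for vertically compatible $(d,d')$.

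By Proposition 4, any fixed Boolean combination $\beta$ of atoms can be written over $B\cup\{0,1\}$. Replace $0$ by $Z=Z(\bar y,\bar z)$ and $1$ by $U=U(\bar y,\bar z)$ to obtain a term $\beta^*$. It agrees with $\beta$ whenever $Z$ is false and $U$ is true. By safety, it is false whenever all its atoms are false.

Let $\bar P=(P_1,\dots,P_k)$ be a tuple of distinct propositional symbols. Obtain $\bar P'$ by replacing its first $2g$ entries by $\top$. The following formula can be constructed in polynomial time:
$$\chi_w=\langle U\rangle\bar P\ \wedge\ \neg\langle Z\rangle\bar P'\ \wedge\ \neg\langle(\neg\mathrm{Loc})^*\rangle\bar P'\ \wedge\ \bigwedge_{i<n}\neg\big\langle(\neg Q_{w_i}(\pi^i\bar y,\bar z))^*\big\rangle\bar P .$$

Suppose $\chi_w$ holds at $a$, and let $(a,\bar b,\bar c,\bar e)$ witness its first conjunct. Fix $x_0=a$ and $\bar u=\bar e$. By the second conjunct, $Z$ is false for all values of $\bar y,\bar z$. By the third, $U$ then implies $\mathrm{Loc}$. Inductively, $U$ and $\mathrm{Loc}$ hold at every pair $(\pi^i\bar b,\pi^j\bar c)$. Assign to $(i,j)\in\mathbb Z_L^2$ the unique $d$ with $Q_d(\pi^i\bar b,\pi^j\bar c)$. This is well defined because $\pi^L$ is the identity. Compatibility follows from $\mathrm{Loc}$, and the initial condition follows from the last conjuncts.

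Conversely, suppose a tiling exists. Take the worlds $0,\dots,k$, with $P_i$ true only at $i$, and write $(1,\dots,k)=(\bar b,\bar c,\bar e)$. At world $0$, every diamond in $\chi_w$ forces $x_0=0$ and $\bar u=\bar e$. For these values, make $U(\pi^i\bar b,\pi^j\bar c)$ and $Q_d(\pi^i\bar b,\pi^j\bar c)$ true for all $(i,j)$, where $d$ is the tile at $(i,j)$. Put no other tuples into $R$. The $L^2$ pairs are distinct, and so are the shifts of $\bar e$. Hence $Z$ is always false, and each pair carries only its own tile.

On these pairs $(\neg\mathrm{Loc})^*$ agrees with $\neg\mathrm{Loc}$ and is false. The set of all other pairs is invariant under applying $\pi$ to either component. On such a pair all atoms of $(\neg\mathrm{Loc})^*$ are false, so the term is false too. Finally, $\bar P$ forces $(\bar y,\bar z)=(\bar b,\bar c)$, so the first and last conjuncts hold. Thus $\chi_w$ is true at $0$. ∎

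Since $T\setminus T'=T\cap\neg T'$, the conclusion of Lemma 16 also holds for $\mathrm{PML}(p,s,\neg,\cap)$.

*Proof of Theorem 1.* The PSpace upper bounds are Theorem 12. The ExpTime upper bounds, including those with $\langle\mathrm E\rangle$, are Theorem 9 for finite vocabularies and Theorem 10 for the other two settings. Lemma 13 gives the matching lower bounds. The NExpTime upper bounds are Proposition 5. The matching lower bounds are Lemma 16 for row 2, Lemma 15 for row 4 and Lemma 14 for row 5. ∎

## 8 Conclusions

We have classified satisfiability for polyadic modal logic with all permutations and any finite set of Boolean connectives, with or without equality, identification and the global diamond. The classification covers fixed finite vocabularies, all relations of bounded arity, and all relations. In particular, the three problems left open in [6] are ExpTime-complete, and the ExpTime bound of [12] extends to every finite polyadic vocabulary. Equality changes the complexity in just one entry of the table: unsafe, monotone, non-simple connectives with unbounded arities.

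Our upper bounds also apply when $p$ or $s$ is omitted, but Lemmas 15 and 16 use both. Completing the classification for such logics is a natural next step. Another is to add counting, where the duplication of worlds used in Section 3 is no longer harmless.
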